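# On the Laws of Logical Equivalence that Distinguish Normal Finite-Valued First-Order Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper deals with the extent to which laws of logical equivalence determine a first-order logic with a normal matrix, i.e. a matrix in which all logical symbols other than negation treat designation classically. According to a theorem of Middelburg, fifteen classical laws single out an expansion of first-order Belnap-Dunn logic among the $2^{62}$ logics whose matrix is four-valued, regular, and classically closed. It is shown that exactly 81 of these logics satisfy the fifteen laws, and that much stronger statements are true for other laws. Each of the $2^{62}$ logics has one classical law that distinguishes it from all other paradefinite logics with a normal matrix of any cardinality. This law also extends the negation-free rules of the classical sequent calculus to a sound and complete proof system, except for exactly $2^{21}$ logics, for which no set of their laws does so. Moreover, every algebra with a finite number $n$ of truth values has one law with the following property: a normal matrix that satisfies it has at most $n$ values that the connectives can separate and, if it has $n$, maps homomorphically onto that algebra, quantifiers included.

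**Keywords:** Belnap-Dunn logic, paradefinite logic, logical equivalence, normal matrix, sequent calculus

**MSC:** 03B50 (Primary), 03B53, 03G25 (Secondary)

## 1 Introduction

This paper takes up the characterization of many-valued first-order logics by laws of logical equivalence. Its starting point is $\mathrm{BD}^{\supset,\mathsf F}$, first-order Belnap-Dunn logic with implication and falsity, as studied by Middelburg [8]. Besides a completeness theorem, [8] contains a uniqueness theorem (Theorem 4 there). It says that $\mathrm{BD}^{\supset,\mathsf F}$ is the only logic with a four-valued, regular, and classically closed matrix that satisfies fifteen given classical laws.

That theorem needs a correction, because the fifteen laws leave 81 logics. It is shown here that four other laws do characterize $\mathrm{BD}^{\supset,\mathsf F}$, and that they do so among all paradefinite logics with a normal matrix. A normal matrix may have any number of truth values, need not be classically closed, and may interpret negation arbitrarily.

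The main results are not confined to one logic. Each of the $2^{62}$ logics considered in [8] is the only paradefinite logic with a normal matrix that satisfies a certain single classical law. For all but $2^{21}$ of them, that law and the classical rules for the symbols other than negation form a complete proof system. The exceptions are described explicitly.

Nor is the number four essential. From any algebra with a finite number $n$ of truth values, one of its laws can be computed that permits a normal matrix at most $n$ separable values. If there are $n$, the law fixes the connectives and quantifiers up to inseparability and renaming of values.

The closest earlier work is [8] and its three-valued propositional predecessor [7]. The propositional background on paradefinite logics can be found in [1]. The main tool used below is an argument from the tame congruence theory of Hobby and McKenzie [5]. A comparison with these and other results is made at the end of the paper.

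The sections are arranged in the following way. Matrices and laws are introduced first (Section 2), and the case of $\mathrm{BD}^{\supset,\mathsf F}$ is settled (Section 3). Then a method for turning formulas into laws is developed (Section 4). It is applied to arbitrary finite algebras (Section 5), to the four-valued logics (Section 6), and to their proof systems (Section 7). Section 8 contains the comparison with earlier work. The three longer proofs are placed in appendices.

## 2 Matrices and Laws

The semantic notions of [8] are extended here to arbitrary sets of truth values.

### 2.1 Language

The language is a countable first-order language with equality, function symbols, the connectives $\mathsf F,\neg,\wedge,\vee,\supset$, and the quantifiers $\forall,\exists$. It has infinitely many proposition symbols and unary predicate symbols. Formulas that differ only in their bound variables are identified.

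**Notation 1.** We write $\mathsf T$ for $\neg\mathsf F$, ${\sim}A$ for $A\supset\mathsf F$, and $A\leftrightarrow B$ for $(A\supset B)\wedge(B\supset A)$. The symbol $\diamond$ ranges over $\wedge,\vee,\supset$, and $Q$ ranges over $\forall,\exists$. Quantifiers have the smallest possible scope.

### 2.2 Algebras and matrices

**Definition 1.** An *algebra* is a non-empty set of values with a truth function for each connective and, for each quantifier, a function from non-empty sets of values to values. A *homomorphism* is a function $\pi$ between algebras that commutes with the connectives and satisfies $\pi(QV)=Q(\pi(V))$ for all non-empty $V$. A *matrix* is an algebra with a set of *designated* values. The characteristic function of this set is written $d$.

A structure interprets function symbols as usual and predicate symbols by functions into the values. In the case of a matrix, equality must receive a designated value exactly on the diagonal. The value of $Qy\,A$ is $QV$, where $V$ is the set of values of $A$ as $y$ runs through the domain.

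We write $\Gamma\vDash\Delta$ if every structure and assignment that designate all of $\Gamma$ designate a member of $\Delta$. The *logic* of a matrix is this relation. A formula $A$ is *valid* if $\vDash A$. A matrix and its logic are *paradefinite* if $p,\neg p\nvDash\mathsf F$ and $\nvDash p,\neg p$.

**Proposition 1.** *Let $\pi$ be a homomorphism from a matrix $N$ onto a matrix $M$ such that $u$ is designated iff $\pi(u)$ is. Then $N$ and $M$ have the same logic.*

*Proof.* Composition with $\pi$ turns structures for $N$ into structures for $M$. Every structure for $M$ arises in this way, as is seen by choosing preimages. By induction, $\pi$ maps the old value of each formula to its new value. ∎

**Definition 2.** A *bivaluation*, on a set of values or formulas closed under $\mathsf F,\wedge,\vee,\supset$, is a function into $\{0,1\}$ that follows the classical truth tables of these four connectives. A matrix is *normal* if $d$ is a bivaluation and, for all non-empty $V$,
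$$d(\forall V)=\min d(V),\qquad d(\exists V)=\max d(V).$$

The terms *tautology* and *tautological consequence* refer to bivaluations. Thus negations and quantified formulas count as propositional variables.

### 2.3 Laws

**Definition 3.** Fix a variable $x$. A formula is *simple* if $x$ is its only variable and its atomic subformulas are proposition symbols or of the form $P(x)$. A *law* is an expression $A\Leftrightarrow B$ with $A$ and $B$ simple. It *holds* in an algebra if $A$ and $B$ have the same value in every structure under every assignment. It is *classical* if it holds in the two-valued classical algebra.

An *instance* of a simple formula or law is obtained by replacing $x$ by a variable $y$, each $P(x)$ by an arbitrary formula, and each proposition symbol by a formula in which $y$ is not free. If a law holds in a matrix, then the two sides of each instance always have the same value. So laws are schemas of the kind used in [8].

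**Notation 2.** An *$M$-valuation* is the function $v$ that gives the values of simple formulas in some structure for $M$ under some assignment. With that structure understood, $\mathrm{rg}(A)$ is the set of values of $A$ as $x$ runs through the domain. Hence $v(Qx\,A)=Q(\mathrm{rg}(A))$.

### 2.4 The four-valued matrices

**Definition 4.** The *type* $\tau(u)$ of a value $u$ of a normal matrix is $\mathsf t$, $\mathsf b$, $\mathsf n$ or $\mathsf f$ according as $(d(u),d(\neg u))$ is $(1,0)$, $(1,1)$, $(0,0)$ or $(0,1)$. The class $\mathcal K$ consists of the normal matrices on $\{\mathsf t,\mathsf b,\mathsf n,\mathsf f\}$ in which each value is its own type, $\mathsf F$ denotes $\mathsf f$, and $\{\mathsf t,\mathsf f\}$ is closed under the connectives and quantifiers.

These are precisely the four-valued, regular, and classically closed matrices of [8]. There are $2^2$ choices for $\neg$ and $2^{12}$ for each of $\wedge,\vee,\supset,\forall,\exists$, so $\mathcal K$ has $2^{62}$ members. Each member is paradefinite, and each law that holds in it is classical.

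The matrix of $\mathrm{BD}^{\supset,\mathsf F}$ is the following member of $\mathcal K$. Negation fixes $\mathsf b$ and $\mathsf n$. In the lattice with bottom $\mathsf f$, top $\mathsf t$, and $\mathsf b,\mathsf n$ incomparable, $\wedge$ and $\forall$ are infimum, and $\vee$ and $\exists$ are supremum. Finally, $a\supset a'$ is $a'$ if $a$ is designated and $\mathsf t$ otherwise.

Truth tables can be described by formulas in the manner of Rosser and Turquette [10].

**Notation 3.** Put
$$J_{\mathsf t}(A)=A\wedge{\sim}\neg A,\quad J_{\mathsf b}(A)=A\wedge\neg A,\quad J_{\mathsf n}(A)={\sim}A\wedge{\sim}\neg A,\quad J_{\mathsf f}(A)={\sim}A\wedge\neg A.$$
For $M\in\mathcal K$, with subscripts computed in $M$, let $\Phi^c_M$ be the conjunction of $J_{\mathsf f}(\mathsf F)$ and all formulas
$$J_a(p_1)\supset J_{\neg a}(\neg p_1),\qquad (J_a(p_1)\wedge J_{a'}(p_2))\supset J_{a\diamond a'}(p_1\diamond p_2).$$
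Let $\Phi^q_M$ be the conjunction, over both $Q$ and all non-empty $V$, of
$$\Big(\bigwedge_{a\in V}\exists x\,J_a(P(x))\wedge\bigwedge_{a\notin V}{\sim}\exists x\,J_a(P(x))\Big)\supset J_{QV}(Qx\,P(x)).$$
Empty conjunctions are left out.

**Proposition 2.** *Let $M\in\mathcal K$ and let $N$ be a normal matrix. Then $\tau$ is a homomorphism from $N$ to $M$ iff $\Phi^c_M$ and $\Phi^q_M$ are valid in $N$. If this is so and $N$ is paradefinite, then $N$ has the logic of $M$.*

*Proof.* The formula $J_a(A)$ is designated iff the value of $A$ has type $a$. Every non-empty set $W$ of values is $\mathrm{rg}(P(x))$ in some structure, and there the antecedent for $V$ is designated iff $V=\tau(W)$. This gives the first claim.

The image of a homomorphism contains $\mathsf f$ and $\neg\mathsf f=\mathsf t$, and a paradefinite $N$ has values of types $\mathsf b$ and $\mathsf n$. So Proposition 1 gives the second claim. ∎

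On a member of $\mathcal K$, $\tau$ is the identity. Hence different members of $\mathcal K$ have different logics.

## 3 Laws that Distinguish $\mathrm{BD}^{\supset,\mathsf F}$

This section determines what the fifteen laws of [8] achieve and gives a replacement for them. They are listed in Table 1, and they all hold in the matrix of $\mathrm{BD}^{\supset,\mathsf F}$ [8, Theorem 3].

**Table 1.** The fifteen laws

| | | | |
|---|---|---|---|
| (1) | $p\wedge\mathsf F\Leftrightarrow\mathsf F$ | (2) | $p\vee\mathsf T\Leftrightarrow\mathsf T$ |
| (3) | $p\wedge\mathsf T\Leftrightarrow p$ | (4) | $p\vee\mathsf F\Leftrightarrow p$ |
| (5) | $p\wedge p\Leftrightarrow p$ | (6) | $p\vee p\Leftrightarrow p$ |
| (7) | $p\wedge q\Leftrightarrow q\wedge p$ | (8) | $p\vee q\Leftrightarrow q\vee p$ |
| (9) | $\neg(p\wedge q)\Leftrightarrow\neg p\vee\neg q$ | (10) | $\neg(p\vee q)\Leftrightarrow\neg p\wedge\neg q$ |
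| (11) | $\neg\neg p\Leftrightarrow p$ | | |
| (12) | $(p\wedge{\sim}p)\supset q\Leftrightarrow\mathsf T$ | (13) | $(p\vee{\sim}p)\supset q\Leftrightarrow q$ |
| (14) | $\forall x(P(x)\wedge q)\Leftrightarrow\forall x\,P(x)\wedge q$ | (15) | $\exists x(P(x)\vee q)\Leftrightarrow\exists x\,P(x)\vee q$ |

**Theorem 1.** *Laws (1)–(15) hold in exactly 81 members of $\mathcal K$.*

*Proof.* Suppose that they hold. We have $\neg\mathsf b\in\{\mathsf t,\mathsf b\}$ and $\neg\mathsf n\in\{\mathsf f,\mathsf n\}$, so by (11) negation fixes $\mathsf b$ and $\mathsf n$. Laws (1)–(8) determine $\wedge$ and $\vee$ except on the pair $\mathsf b,\mathsf n$. By (9), $\neg(\mathsf b\wedge\mathsf n)=\mathsf b\vee\mathsf n$, which is designated. Since $\mathsf b\wedge\mathsf n$ is undesignated, it is $\mathsf f$, and $\mathsf b\vee\mathsf n=\mathsf t$.

Let $V$ be non-empty and $a\in\{\mathsf b,\mathsf n\}$. There is a $W\subseteq\{\mathsf t,\mathsf f\}$ with $\{u\wedge a: u\in V\}=\{u\wedge a:u\in W\}$. By (14),
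$$(\forall V)\wedge a=(\forall W)\wedge a=(\inf W)\wedge a=(\inf V)\wedge a.$$
A value is determined by its meets with $\mathsf b$ and $\mathsf n$, so $\forall V=\inf V$. Dually, $\exists V=\sup V$.

It remains to count the implications that satisfy (12) and (13), the only laws containing $\supset$. Call $u\mapsto a\supset u$ the row of $a$. The two laws say that, for each $a$, the row of $a\wedge{\sim}a$ is constantly $\mathsf t$ and the row of $a\vee{\sim}a$ is the identity.

- For $a\in\{\mathsf t,\mathsf f\}$, this fixes the rows of $\mathsf f$ and $\mathsf t$.
- If ${\sim}\mathsf b=\mathsf f$, the row of $\mathsf b$ must be the identity. If ${\sim}\mathsf b=\mathsf n$, the conditions for $a=\mathsf b$ concern only the rows of $\mathsf f$ and $\mathsf t$. Each of the other three entries in the row of $\mathsf b$ then has two possible values.
- If ${\sim}\mathsf n=\mathsf t$, the row of $\mathsf n$ must be constantly $\mathsf t$. If ${\sim}\mathsf n=\mathsf b$, each of its other three entries again has two possible values.

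The total is $(1+8)^2=81$. ∎

For a concrete counterexample to the uniqueness theorem of [8], replace the implication of $\mathrm{BD}^{\supset,\mathsf F}$ by that of the Boolean algebra with atoms $\mathsf b$ and $\mathsf n$. All fifteen laws survive, but $\neg(p\supset\mathsf F)\vDash p$ now fails at $p=\mathsf n$.

**Theorem 2.** *$\mathrm{BD}^{\supset,\mathsf F}$ is the only paradefinite logic that has a normal matrix in which the following laws hold:*
$$\begin{array}{ll}
\text{(a) }\ \neg\neg p\Leftrightarrow p, & \text{(b) }\ \neg(p\wedge q)\Leftrightarrow\neg p\vee\neg q,\\
\text{(c) }\ \neg(p\supset q)\Leftrightarrow{\sim}{\sim}p\wedge\neg q,\quad & \text{(d) }\ \neg\forall x\,P(x)\Leftrightarrow\exists x\,\neg P(x).
\end{array}$$
*No three of these laws suffice, even within $\mathcal K$.*

*Proof.* In the matrix of $\mathrm{BD}^{\supset,\mathsf F}$, ${\sim}{\sim}$ sends the designated values to $\mathsf t$ and the others to $\mathsf f$. The four laws are now immediate from its truth functions.

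Let them hold in a normal matrix $N$. From (a), (b), and (d) we get $\neg(u\vee w)=\neg u\wedge\neg w$ and $\neg\exists W=\forall\{\neg u:u\in W\}$. From (a)–(c) we get $\mathsf F\supset\mathsf F=\neg{\sim}{\sim}\mathsf F\vee\mathsf F$. So $\neg{\sim}{\sim}\mathsf F$ is designated. By (c) it equals ${\sim}{\sim}{\sim}\mathsf F\wedge\neg\mathsf F$, so $\neg\mathsf F$ is designated.

Together with normality and (a)–(d), these facts express the type of the result of each truth function in terms of the types of its arguments. They do so in the same way for $N$ as for the matrix of $\mathrm{BD}^{\supset,\mathsf F}$. Hence $\tau$ is a homomorphism, and Proposition 2 applies.

Each of the following changes to the matrix of $\mathrm{BD}^{\supset,\mathsf F}$ gives another member of $\mathcal K$ and preserves all laws but the one named:

- for (a), replace $\neg$ by ${\sim}{\sim}\neg$;
- for (b), put $\mathsf b\vee\mathsf b=\mathsf t$;
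- for (c), use Boolean implication;
- for (d), put $\forall\{\mathsf b\}=\mathsf t$. ∎

## 4 From Formulas to Laws

This section gives a sufficient condition for the validity of a formula to be enforceable by one law.

If ${\sim}$ sends all designated values of $M$ to the value of $\mathsf F$, then a simple formula $\Psi$ valid in $M$ is enforced by the law ${\sim}\Psi\Leftrightarrow\mathsf F$. In general, however, designation cannot be expressed by equations. In the counterexample of Section 3, for instance, interchanging $\mathsf b$ and $\mathsf n$ is an automorphism.

The way around this starts with a special case of the analysis of minimal sets in [5], for which we include a direct proof. A *polynomial* is a unary function built from its argument and constants by means of $\wedge$ and $\vee$.

**Lemma 1.** *Let $S$ be a finite set with binary operations $\wedge,\vee$, and let $g:S\to\{0,1\}$ be a surjection that takes them to minimum and maximum. Then there are a polynomial $e$ and elements $s_0,s_1$ such that $g(s_0)=0$, $g(s_1)=1$, and $e(s)=s_{g(s)}$ for all $s$.*

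*Proof.* Among the polynomials $e$ with $g\circ e=g$, which include the identity, choose one whose image $U$ is smallest. Take $s_1\in U$ with $g(s_1)=1$. For $u\in S$, put $f_u(s)=e(u\wedge s)$.

If $g(u)=1$, then $f_u\circ e$ is a polynomial that preserves $g$ and has image $f_u(U)\subseteq U$. By minimality, $f_u$ permutes $U$.

Put $k=|U|!$ and $r(u)=f_u^k(s_1)$. Then $r$ is a polynomial in $u$, it preserves $g$, and its image lies in $U$. So its image is $U$. But $r(u)=s_1$ whenever $g(u)=1$. Hence $s_1$ is the only element of $U$ on which $g$ is $1$.

The same argument with $\vee$ shows that $g$ is $0$ on just one element of $U$. ∎

In the rest of this section, $M$ is a finite algebra and $\mathcal F$ is the set of simple formulas over a finite set of symbols.

By induction, the value of a formula from $\mathcal F$ depends only on the values of the proposition symbols, the set of tuples of values taken by the unary predicates, and the tuple taken at $x$. There are finitely many such data. Therefore it is decidable whether a law holds in $M$, and $\mathcal F$ is finite modulo the laws that hold in $M$.

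**Lemma 2.** *Let $g$ be a bivaluation on $\mathcal F$ such that $g(A)=g(B)$ whenever $A\Leftrightarrow B$ holds in $M$. Then $g=d'\circ v$ for some $M$-valuation $v$ and some bivaluation $d'$ on $v(\mathcal F)$.*

*Proof.* Let $S$ be $\mathcal F$ modulo the laws of $M$, and apply Lemma 1. Since $s_0\ne s_1$, some $M$-valuation $v$ has $v(s_0)\ne v(s_1)$. As a function on $S$, $v$ commutes with $\wedge$ and $\vee$. So $v(s)=v(s')$ implies $v(e(s))=v(e(s'))$, and hence $g(s)=g(s')$. Thus $d'(v(s))=g(s)$ defines a function, which is a bivaluation because $g$ is. ∎

**Definition 5.** Let $\Theta$ be the set of formulas from $\mathcal F$ of the following forms:

- (i) $Qx\,A\leftrightarrow A$, where $x$ is not free in $A$;
- (ii) $A_0\supset(Qx\,A\leftrightarrow Qx\,B)$, where $x$ is not free in $A_0$ and $A_0\supset(A\leftrightarrow B)$ is a tautology.

A formula $\Psi\in\mathcal F$ is *robust in $M$* if $d'(v(\Psi))=1$ for every $M$-valuation $v$ and every bivaluation $d'$ on $v(\mathcal F)$ such that $d'\circ v$ is $1$ on $\Theta$.

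The members of $\Theta$ are valid in every normal matrix.

**Lemma 3.** *If $\Psi$ is robust in $M$, then a law $L\Leftrightarrow R$ can be computed that holds in $M$ and is such that $R$ is a tautology and $\Psi$ is a tautological consequence of $\Theta\cup\{L\}$. In particular, $\Psi$ is valid in every normal matrix in which this law holds.*

*Proof.* By Lemma 2, $\Psi$ is a tautological consequence of $\Theta$ and the formulas $A\leftrightarrow B$ for which $A\Leftrightarrow B$ holds in $M$. By propositional compactness, a finite part of $\Theta$ and finitely many such formulas $A_j\leftrightarrow B_j$ (at least one) suffice. They can be found by exhaustive search. Put
$$L=\bigwedge_j(A_j\leftrightarrow B_j),\qquad R=\bigwedge_j(A_j\leftrightarrow A_j).$$
The law $L\Leftrightarrow R$ holds in $M$ because $A_j$ and $B_j$ always have the same value there. If it holds in a normal matrix, then $R$, hence $L$, and hence $\Psi$ are valid in that matrix. ∎

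## 5 A Single Law for a Finite Algebra

It is shown in this section that one law suffices to recover any finite algebra from a normal matrix with enough separable values.

**Definition 6.** The *basic translations* of a matrix are the functions $u\mapsto\neg u$, $u\mapsto u\diamond a$, and $u\mapsto a\diamond u$, where $a$ is a value. Two values are *separable* if some composition of zero or more basic translations maps exactly one of them to a designated value. A matrix is *reduced* if any two different values are separable.

All members of $\mathcal K$ are reduced.

**Theorem 3.** *From an algebra $M$ with a finite number $n$ of values, a law $\mu_M$ can be computed that holds in $M$ and has the following property. Let $N$ be a normal matrix, of any cardinality, in which $\mu_M$ holds. Then:*

1. *$N$ has at most $n$ pairwise separable values;*
2. *if $N$ has $n$ pairwise separable values, then there is a homomorphism from $N$ onto $M$ that identifies exactly the inseparable values.*

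*Proof.* The proof is given in Appendix A. ∎

In the second case, by Proposition 1, the logic of $N$ is that of a normal matrix whose algebra is $M$.

**Corollary 1.** *Let $M$ be a reduced normal matrix with a finite number $n$ of values.*

1. *Every reduced normal matrix in which $\mu_M$ holds has fewer than $n$ values or has an algebra isomorphic to that of $M$.*
2. *If $M'$ is any algebra with at most $n$ values whose laws all hold in $M$, then $M'$ is isomorphic to the algebra of $M$.*

*Proof.* A surjective homomorphism between algebras with $n$ values is an isomorphism. This gives the first claim. For the second, apply Theorem 3 to the algebra $M'$ and the matrix $M$. ∎

Normality of $N$ cannot be omitted from Theorem 3. Every non-trivial powerset algebra with only its top designated is reduced and satisfies all laws of the two-valued classical algebra.

## 6 A Single Law for a Four-Valued Paradefinite Logic

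For the members of $\mathcal K$, one law determines the logic as well as the algebra.

**Theorem 4.** *For each $M\in\mathcal K$, a classical law $\lambda_M$ can be computed that holds in $M$ and is such that exactly one paradefinite logic has a normal matrix in which $\lambda_M$ holds, namely the logic of $M$.*

*Proof.* The proof is given in Appendix B. ∎

**Corollary 2.** *If $M$ and $N$ are different members of $\mathcal K$, then some classical law holds in $M$ and fails in $N$.*

So the sets of classical laws of the $2^{62}$ matrices are pairwise incomparable. Being distinguished by classical laws is not peculiar to $\mathrm{BD}^{\supset,\mathsf F}$.

Both conditions in Theorem 4 are needed. The two-valued classical matrix is normal and satisfies all laws of $M$. The product $M\times M$, with a pair designated if one of its components is, is paradefinite and satisfies all laws of $M$, but there $p,q\nvDash p\wedge q$.

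## 7 Proof Systems from a Single Law

This section determines for which members of $\mathcal K$ the laws yield a complete proof system.

**Definition 7.** $\mathrm{LK}^-$ is the proof system of [8] without the rules whose name begins with $\neg$. Its sequents $\Gamma\Rightarrow\Delta$ consist of finite sets of formulas of the full language. It has:

- the axioms $A,\Gamma\Rightarrow\Delta,A$ and $\mathsf F,\Gamma\Rightarrow\Delta$, and the rule Cut;
- the classical left and right rules for $\wedge,\vee,\supset,\forall,\exists$;
- equality rules that amount to the axioms $\Rightarrow t=t$ and $t=t',A[t/y]\Rightarrow A[t'/y]$, for arbitrary $A$.

For a set $\Lambda$ of laws, $\mathrm{LK}^-+\Lambda$ has in addition the axiom $\Gamma\Rightarrow\Delta,A\leftrightarrow B$ for each instance $A\Leftrightarrow B$ of a law from $\Lambda$. For arbitrary sets of formulas, $\Gamma\vdash\Delta$ means that $\Gamma'\Rightarrow\Delta'$ is provable for some finite $\Gamma'\subseteq\Gamma$ and $\Delta'\subseteq\Delta$.

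**Definition 8.** A member of $\mathcal K$ is *Boolean* if its $\wedge,\vee,\supset$ are those of the Boolean algebra with atoms $\mathsf b$ and $\mathsf n$. It is *exceptional* if it is Boolean, $(\neg\mathsf b,\neg\mathsf n)$ is $(\mathsf t,\mathsf n)$ or $(\mathsf b,\mathsf f)$, and $\forall\{a\}=\exists\{a\}=a$ for $a\in\{\mathsf b,\mathsf n\}$.

There are $2\cdot2^{10}\cdot2^{10}=2^{21}$ exceptional matrices. The matrix of $\mathrm{BD}^{\supset,\mathsf F}$ is not among them.

**Theorem 5.** *Let $M\in\mathcal K$, and let $\lambda_M$ be the law constructed for Theorem 4.*

1. *If $M$ is not exceptional, then, for all sets of formulas $\Gamma$ and $\Delta$, $\Gamma\vdash\Delta$ in $\mathrm{LK}^-+\{\lambda_M\}$ iff $\Gamma\vDash\Delta$ in $M$.*
2. *If $M$ is exceptional and $\Lambda$ is any set of laws that hold in $M$, then some formula valid in $M$ is unprovable in $\mathrm{LK}^-+\Lambda$.*

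*Proof.* The proof is given in Appendix C. ∎

## 8 Concluding Remarks

The uniqueness theorem of [8] has been corrected and strengthened in three respects. One law replaces fifteen, every member of $\mathcal K$ is characterized, and the competing logics are all paradefinite logics with a normal matrix. A counterpart for arbitrary finite algebras has been proved, and the members of $\mathcal K$ that are axiomatized by their laws over $\mathrm{LK}^-$ have been identified.

The laws $\lambda_M$ and $\mu_M$ are found by search, and no claim is made that they are short. The relation to earlier work is as follows:

- In [7], classical laws distinguish one of 8192 three-valued paraconsistent propositional logics from the others. In all of those logics a classical negation is definable [3]. Theorems 3 and 4 need no connective that collapses the designated values.
- By Jónsson's lemma [6], a finite subdirectly irreducible algebra that generates a congruence distributive variety is determined by its equations among the subdirectly irreducible algebras. This does not cover $\mathcal K$. The member whose truth functions only take the values $\mathsf t$ and $\mathsf f$ has no idempotent term operations other than projections, and hence no Jónsson terms.
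- Results of Jónsson's kind for finite simple algebras of Boolean or lattice type are obtained without distributivity in [5, Chapter 14]. Lemmas 1 and 2 adapt that method. Theorem 3 adds the quantifiers, matrices that may be infinite and unreduced, and the reduction to one law.
- Complete proof systems for finite matrices have long been known: finite multiple-conclusion systems in the propositional case [11], and cut-free many-sided sequent calculi in the first-order case [2]. The contribution of Theorem 5 is the exact determination of when laws suffice. Its proof systems use Cut.
- Types are Dunn's representation of the four values [4], and the refinement argument in Appendix A is Moore's argument for automata [9].

## References

1. Arieli, O., Avron, A.: Four-valued paradefinite logics. Studia Logica 105(6), 1087–1122 (2017)
2. Baaz, M., Fermüller, C.G., Zach, R.: Elimination of cuts in first-order finite-valued logics. Journal of Information Processing and Cybernetics EIK 29(6), 333–355 (1993)
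3. Carnielli, W.A., Marcos, J.: A taxonomy of C-systems. arXiv:math/0108036 (2001)
4. Dunn, J.M.: Intuitive semantics for first-degree entailments and 'coupled trees'. Philosophical Studies 29(3), 149–168 (1976)
5. Hobby, D., McKenzie, R.: The Structure of Finite Algebras. Contemporary Mathematics, vol. 76. American Mathematical Society (1988)
6. Jónsson, B.: Algebras whose congruence lattices are distributive. Mathematica Scandinavica 21, 110–121 (1967)
7. Middelburg, C.A.: On the strongest three-valued paraconsistent logic contained in classical logic and its dual. Journal of Logic and Computation 31(2), 597–611 (2021)
8. Middelburg, C.A.: On an ordinary expansion of first-order Belnap-Dunn logic. arXiv preprint, first posted January 2023. Theorem numbers refer to the version with this title.
9. Moore, E.F.: Gedanken-experiments on sequential machines. In: Automata Studies, pp. 129–153. Princeton University Press (1956)
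10. Rosser, J.B., Turquette, A.R.: Many-Valued Logics. North-Holland (1952)
11. Shoesmith, D.J., Smiley, T.J.: Multiple-Conclusion Logic. Cambridge University Press (1978)

## A Proof of Theorem 3

In this appendix, the two conclusions of Theorem 3 are expressed by formulas $\Psi_1$ and $\Psi_2$, which are shown to be robust in $M$.

*The formulas.* A *context* of depth $k$ is built from a hole by $k$ steps of the form $\neg C$, $C\diamond p$ or $p\diamond C$. The proposition symbols $p$ used are its *parameters*. Its *shape* is what remains when their names are forgotten.

Take proposition symbols $r_0,\dots,r_n$. For each $i<j$ and each shape $\omega$ of depth at most $n$, take a context $C_{ij\omega}$ of that shape, using a fresh symbol for every parameter position. Put
$$\Psi_1=\bigvee_{0\le i<j\le n}\ \bigwedge_\omega\big(C_{ij\omega}[r_i]\leftrightarrow C_{ij\omega}[r_j]\big).$$

Take further proposition symbols $p_1,\dots,p_n$ and a unary predicate symbol $P_0$. Let $E(A,B)$ be the conjunction of $C[A]\leftrightarrow C[B]$ over all contexts $C$ of depth at most $n$ with parameters among $p_1,\dots,p_n$. Put
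$$H=\exists x\,P_0(x)\wedge\exists x\,{\sim}P_0(x)\wedge\bigwedge_{1\le i<j\le n}{\sim}E(p_i,p_j).$$

For each bijection $\rho$ from the values of $M$ to $\{p_1,\dots,p_n\}$, take a fresh unary predicate symbol $P_\rho$. With the arguments of $\rho$ computed in $M$, let $\Phi_\rho$ be the conjunction of all formulas
$$E(\mathsf F,\rho(\mathsf F)),\qquad E(\neg\rho(a),\rho(\neg a)),\qquad E(\rho(a)\diamond\rho(a'),\rho(a\diamond a')),\tag{A1}$$
$$\Big(\bigwedge_{a\in V}\exists x\,E(P_\rho(x),\rho(a))\wedge\bigwedge_{a\notin V}{\sim}\exists x\,E(P_\rho(x),\rho(a))\Big)\supset E(Qx\,P_\rho(x),\rho(QV)),\tag{A2}$$
where $V$ ranges over the non-empty sets of values of $M$. Put $\Psi_2=H\supset\bigvee_\rho\Phi_\rho$. Let $\mathcal F$ be the set of simple formulas over all symbols used.

*Robustness.* Let $g=d'\circ v$ be as in Definition 5. Two of $r_0,\dots,r_n$ have the same value under $v$, so $g(\Psi_1)=1$.

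Suppose $g(H)=1$. Then $v(p_1),\dots,v(p_n)$ are different, so they are all the values of $M$. Hence $d'$ is defined on all of $M$, and there is a $\rho$ with $v(\rho(a))=a$ for all $a$.

Let $\varepsilon(a,a')$ be the value of $E(A,B)$ when $A$ and $B$ have the values $a$ and $a'$ and the parameters are evaluated by $v$. The relation $d'(\varepsilon(a,a'))=1$ is reflexive and symmetric by the form of $E$. As $g(H)=1$, it follows that
$$d'(\varepsilon(a,a'))=1\quad\text{iff}\quad a=a'.\tag{A3}$$
So $g$ is $1$ on the formulas (A1).

We claim that, for all $A\in\mathcal F$,
$$g(\exists x\,A)=\max d'(\mathrm{rg}(A)).\tag{A4}$$
Apply Lemma 1 to $M$ and $d'$, obtaining $e$, $s_0$, and $s_1$. Let $\hat e[A]$ result from an expression for $e$ by writing $A$ for the argument and $\rho(a)$ for each constant $a$. Let $A_0$ be the conjunction of those formulas $p_i$ and ${\sim}p_i$ on which $g$ is $1$.

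Since $d'$ is onto and $d'\circ e=d'$, the formula $A_0\supset(A\leftrightarrow\hat e[A])$ is a tautology. By (ii) of Definition 5,
$$g(\exists x\,A)=g(\exists x\,\hat e[A])=d'\big(\exists\{s_k:k\in d'(\mathrm{rg}(A))\}\big).$$
So $g(\exists x\,A)=\gamma(d'(\mathrm{rg}(A)))$ for a function $\gamma$ that does not depend on $A$.

By (i), applied to $\mathsf F$ and ${\sim}\mathsf F$, we have $\gamma(\{0\})=0$ and $\gamma(\{1\})=1$. Since $g(H)=1$, neither $d'(\mathrm{rg}(P_0(x)))$ nor $d'(\mathrm{rg}({\sim}P_0(x)))$ is $\{0\}$. Hence the first of these sets is $\{0,1\}$, and $\gamma(\{0,1\})=g(\exists x\,P_0(x))=1$. This proves (A4).

By (A3) and (A4), $g(\exists x\,E(P_\rho(x),\rho(a)))=1$ iff $a\in\mathrm{rg}(P_\rho(x))$. So $g$ is $1$ on the antecedent of (A2) only for $V=\mathrm{rg}(P_\rho(x))$. For that $V$ we have $v(Qx\,P_\rho(x))=QV$, so $g$ is $1$ on the consequent. Therefore $g(\Phi_\rho)=1$.

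Thus $\Psi_1\wedge\Psi_2$ is robust. Let $\mu_M$ be the law that Lemma 3 provides, and let $N$ be a normal matrix in which it holds. Then $\Psi_1$ and $\Psi_2$ are valid in $N$.

*Conclusion 1.* Write $u\approx_k u'$ if no composition of at most $k$ basic translations separates $u$ and $u'$. Write $\approx$ for inseparability. These are equivalence relations, and $\approx$ is compatible with the connectives and with designation.

Suppose that $\approx_n$ has more than $n$ classes. Interpret $r_0,\dots,r_n$ in different classes. For each pair $i<j$, the parameters of some $C_{ij\omega}$ can be interpreted so as to separate the pair, and these choices are independent. Then $\Psi_1$ is undesignated, which is impossible.

So $\approx_n$ has at most $n$ classes. Each $\approx_{k+1}$ refines $\approx_k$, so the two coincide for some $k<n$. Now $u\approx_{k+1}u'$ iff $u\approx_0u'$ and $\beta(u)\approx_k\beta(u')$ for every basic translation $\beta$. Hence the sequence is constant from that $k$ on. It follows that $\approx$ equals $\approx_n$ and has at most $n$ classes.

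*Conclusion 2.* Suppose that $\approx$ has $n$ classes, and interpret $p_1,\dots,p_n$ by representatives. Replacing the parameters of a context by their representatives does not affect designation. So $E(A,B)$ is designated iff the values of $A$ and $B$ are inseparable.

For each $\rho$, let $\pi_\rho$ send a value $u$ of $N$ to the value $a$ of $M$ for which $u$ is inseparable from the value of $\rho(a)$. Each $\pi_\rho$ is onto and identifies exactly the inseparable values. Suppose that none is a homomorphism.

If $\pi_\rho$ fails to commute with a connective, then one of the formulas (A1) is undesignated. Otherwise, choose $Q$ and a non-empty $W_\rho$ with $\pi_\rho(QW_\rho)\ne Q(\pi_\rho(W_\rho))$. On a domain as large as $N$, let $P_0$ take all values, and let $P_\rho$ take exactly the values in $W_\rho$ whenever this set has been chosen. For those $\rho$, the formula (A2) for $Q$ and $V=\pi_\rho(W_\rho)$ is undesignated.

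In this structure $H$ is designated and no $\Phi_\rho$ is. This contradicts the validity of $\Psi_2$. ∎

## B Proof of Theorem 4

In this appendix, $\lambda_M$ is constructed in a way that also serves Theorem 5.

Let $\mathcal F$ be the set of simple formulas over $p_1,p_2,q_1,q_2,P$. Put $G=J_{\mathsf b}(q_1)\wedge J_{\mathsf n}(q_2)$ and
$$\Psi_M=\begin{cases}
\Phi^c_M\wedge\Phi^q_M&\text{if $M$ is not Boolean,}\\
\Phi^c_M\wedge(G\supset\Phi^q_M)&\text{if $M$ is Boolean and not exceptional,}\\
G\supset(\Phi^c_M\wedge\Phi^q_M)&\text{if $M$ is exceptional.}
\end{cases}$$

We show that $\Psi_M$ is robust. Let $g=d'\circ v$ be as in Definition 5. If $d'$ agrees with $d$ on $v(\mathcal F)$, then $g(\Psi_M)=1$, because $\Phi^c_M$ and $\Phi^q_M$ are valid in $M$.

Otherwise, $(d,d')$ maps $v(\mathcal F)$ onto a Boolean subalgebra of $\{0,1\}^2$ other than the diagonal, and hence onto $\{0,1\}^2$. So $v(\mathcal F)$ contains all four values and $(d,d')$ is a bijection. We have $d'(\mathsf f)=0$ and $d'(\mathsf t)=d'(\mathsf f\supset\mathsf f)=1$. Therefore $d'$ is the characteristic function $c$ of $\{\mathsf t,\mathsf n\}$, and $M$ is Boolean. The following two claims cover this case.

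*Claim 1. If $g(G)=1$, then $g(\Phi^c_M\wedge\Phi^q_M)=1$.*

Both $v(q_1)$ and its negation lie in $\{\mathsf t,\mathsf n\}$, and both $v(q_2)$ and its negation lie in $\{\mathsf f,\mathsf b\}$. This forces $v(q_1)=\mathsf n=\neg\mathsf n$ and $v(q_2)=\mathsf b=\neg\mathsf b$.

Let $\sigma$ interchange $\mathsf b$ and $\mathsf n$. Then $\sigma$ commutes with all connectives, $\sigma(a)=\neg{\sim}a$, and $c=d\circ\sigma$. For $A\in\mathcal F$, put
$$A'=(A\wedge q_1)\vee(\neg{\sim}A\wedge q_2).$$
Where $A$ has the value $a$, the formula $A'$ has the value $\mathsf t$ if $c(a)=1$ and $\mathsf f$ otherwise. By (ii) with $A_0=q_1\wedge{\sim}q_2$, we have $g(Qx\,A)=g(Qx\,A')$.

The quantifiers act classically on subsets of $\{\mathsf t,\mathsf f\}$. So, for $V=\mathrm{rg}(A)$,
$$c(\forall V)=\min c(V),\qquad c(\exists V)=\max c(V).$$
The same equations hold for $d$. Hence $\forall V=\inf V$ and $\exists V=\sup V$. This also applies to $\sigma(V)=\mathrm{rg}(\neg{\sim}A)$, so $Q(\sigma(V))=\sigma(QV)$.

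By induction on formulas, applying $\sigma$ to the interpretations of the five symbols therefore applies $\sigma$ to the value of every formula from $\mathcal F$, under every assignment. Thus $\sigma\circ v$ is an $M$-valuation on $\mathcal F$. Since $g=d\circ\sigma\circ v$, it is $1$ on all formulas from $\mathcal F$ that are valid in $M$.

*Claim 2. If $M$ is not exceptional, then $g(\Phi^c_M)=1$.*

It suffices to find a set of values that contains $v(p_1)$ and $v(p_2)$ and is closed under the connectives, together with a function $k$ from it into $M$ that commutes with the connectives and satisfies $d\circ k=c$. Indeed, $k(v(\Phi^c_M))$ is then a value of the valid quantifier-free formula $\Phi^c_M$, so $g(\Phi^c_M)=d(k(v(\Phi^c_M)))=1$.

- If $(\neg\mathsf b,\neg\mathsf n)=(\mathsf b,\mathsf n)$, let $k$ interchange $\mathsf b$ and $\mathsf n$.
- If $(\neg\mathsf b,\neg\mathsf n)=(\mathsf t,\mathsf f)$, let $k$ send $\mathsf t,\mathsf n$ to $\mathsf t$ and $\mathsf f,\mathsf b$ to $\mathsf f$.
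- Otherwise, as $M$ is not exceptional, $Q\{a\}\ne a$ for some $Q$ and some $a\in\{\mathsf b,\mathsf n\}$. Since $d(Q\{a\})=d(a)$, we have $c(Q\{a\})\ne c(a)$. By (i), none of $p_1,p_2,{\sim}p_1,{\sim}p_2$ has the value $a$. As ${\sim}$ interchanges $\mathsf b$ and $\mathsf n$, both $v(p_1)$ and $v(p_2)$ lie in $\{\mathsf t,\mathsf f\}$. Let $k$ be the identity on this set.

So $\Psi_M$ is robust. Let $\lambda_M$ be the law that Lemma 3 provides. It holds in $M$ and is therefore classical.

Let $\lambda_M$ hold in a paradefinite normal matrix $N$. Then $\Psi_M$ is valid in $N$. The symbols $q_1$ and $q_2$ occur in neither $\Phi^c_M$ nor $\Phi^q_M$, and they can be given values of types $\mathsf b$ and $\mathsf n$. Hence $\Phi^c_M$ and $\Phi^q_M$ are valid in $N$. By Proposition 2, $N$ has the logic of $M$. ∎

## C Proof of Theorem 5

In this appendix, part 1 is proved by a Henkin construction and part 2 by changing the designated values.

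*Part 1.* The rules of $\mathrm{LK}^-$ are sound for every normal matrix. The added axioms are sound for $M$ because $\lambda_M$ holds in $M$.

For completeness, suppose $\Gamma\nvdash\Delta$. Add countably many new constants. This preserves underivability, since new constants in a proof can be replaced by fresh variables.

Go through all formulas, adding each to the left or the right side so that underivability is preserved. This is possible by Cut. When $\exists y\,A$ is added on the left or $\forall y\,A$ on the right, add on the same side the instance of $A$ for an unused new constant. The eigenvariable rules show that this too preserves underivability.

Let $g$ be the characteristic function of the final left side. No provable sequent has $g=1$ throughout its left side and $g=0$ throughout its right side. Hence:

- $g$ is a bivaluation that is $1$ on $\Gamma$ and on all provable formulas, and $0$ on $\Delta$;
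- $g(\forall y\,A)=\min_t g(A[t/y])$ and $g(\exists y\,A)=\max_t g(A[t/y])$, where $t$ ranges over all terms;
- the relation $g(t=t')=1$ is a congruence on terms, and it implies $g(A[t/y])=g(A[t'/y])$ for all $A$.

Let $|A|$ be the unique $a$ with $g(J_a(A))=1$. Then $|A|$ is designated iff $g(A)=1$.

Write $\lambda_M$ as $L\Leftrightarrow R$. All instances of members of $\Theta$ are provable in $\mathrm{LK}^-$, and all instances of $L\leftrightarrow R$ are axioms. Instantiation followed by $g$ is a bivaluation on $\mathcal F$. So, by Lemma 3, $g$ is $1$ on every instance of $\Psi_M$.

Since $M$ is not exceptional, $\Phi^c_M$ is a conjunct of $\Psi_M$. Hence $|\cdot|$ commutes with the connectives. We also have
$$|Qy\,A|=Q\{\,|A[t/y]| : t\text{ a term}\,\},\tag{C1}$$
as the following cases show.

- If $M$ is not Boolean, (C1) follows from the instance of $\Phi^q_M$ for $A$.
- If $M$ is Boolean and $|B|\in\{\mathsf b,\mathsf n\}$ for some $B$, then $\{|B|,|{\sim}B|\}=\{\mathsf b,\mathsf n\}$. Rename $y$ so that it is not free in $B$. Substitute $B$ and ${\sim}B$ for $q_1$ and $q_2$, in the order that makes $g$ equal to $1$ on the instance of $G$. Then (C1) follows from the instance of $G\supset\Phi^q_M$.
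- In the remaining case, $|B|\in\{\mathsf t,\mathsf f\}$ for all $B$. Then (C1) follows from the quantifier equations for $g$, because the quantifiers of $M$ are classical on these values.

Take the congruence classes of terms as a domain. Interpret the function symbols canonically, and interpret each predicate symbol $P$ at $([t_1],\dots,[t_m])$ by $|P(t_1,\dots,t_m)|$. This is well defined, and equality is designated exactly on the diagonal.

Assign $[z]$ to each variable $z$. By induction on the number of logical symbols, using (C1) and the substitution lemma, every formula $A$ has the value $|A|$. Hence $\Gamma\nvDash\Delta$.

*Part 2.* Let $M$ be exceptional. Consider a structure for $M$ with one element, in which equality has the value $\mathsf t$. Call a sequent *accepted* if a formula on its left has a value outside $\{\mathsf t,\mathsf n\}$ or a formula on its right has a value in $\{\mathsf t,\mathsf n\}$.

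The characteristic function of $\{\mathsf t,\mathsf n\}$ is a bivaluation, because $M$ is Boolean. The formulas $Qy\,A$ and $A[t/y]$ have the same value, because $Q\{a\}=a$ for all $a$. The two sides of each instance of a law from $\Lambda$ also have the same value. By induction on proofs, every provable sequent is accepted.

If $(\neg\mathsf b,\neg\mathsf n)=(\mathsf t,\mathsf n)$, then ${\sim}(\neg p\wedge\neg\neg p)$ is valid in $M$ but has the value $\mathsf b$ when $p$ is $\mathsf n$. If $(\neg\mathsf b,\neg\mathsf n)=(\mathsf b,\mathsf f)$, then $\neg p\vee\neg\neg p$ is valid in $M$ but has the value $\mathsf b$ when $p$ is $\mathsf b$. In either case a valid formula is unprovable. ∎
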